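# A DIRECT SEARCH METHOD WITH SUBPOLYNOMIAL EVALUATION COMPLEXITY ON TAME LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A model search is added to Price's direct search quasi-Newton method. For every locally Lipschitz function that is bounded below, all cluster points of the resulting method are almost surely local minimizers, and hence Clarke stationary. For Lipschitz functions that are bounded below and belong to a family definable in an o-minimal structure, an $(\epsilon,\epsilon)$-Goldstein stationary point is found with high probability in $\epsilon^{-o(1)}$ function evaluations. This improves to a power of $\log(1/\epsilon)$ for globally subanalytic families. It improves to $O(n^2(n+p)\log(1/\epsilon))$ for families in $n$ variables defined from arithmetic, order and the exponential with $p$ real parameters. The bounds hold for $\epsilon$ below a threshold depending only on the family, the Lipschitz constant and the initial gap. The order $p\log(1/\epsilon)$ is optimal in each fixed dimension $n\ge2$. Only function evaluations are counted.

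2020 *Mathematics subject classification*: 65K05, 90C56, 03C64.

*Keywords and phrases*: derivative free, nonconvex, Clarke stationarity, o-minimal structure, evaluation complexity.

## 1. Introduction

Convergence theorems for direct search on nonsmooth functions have traditionally been qualitative. Methods such as mesh adaptive direct search [3] examine an increasingly dense set of directions, and so reach Clarke stationarity in the limit. The nonsmooth quasi-Newton (NSQN) method of Price [19] safeguards discrete quasi-Newton steps with a random search for a descent direction. Its main theorem [19, Corollary 3.7] gives almost sure Clarke stationarity of cluster points when the iterates are bounded. It gives no rate.

Here NSQN receives a different safeguard. The conclusion of Price's theorem is retained, and global worst-case rates are added for tame functions, meaning those definable in an o-minimal structure. The rates need no convexity, growth condition, genericity or good starting point.

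The problem considered is

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where only exact values of $f$ are available. Let $\partial f$ be the Clarke subdifferential [6], and let

$$\partial_\epsilon f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\epsilon}\partial f(y)$$

be Goldstein's enlargement [12]. A point $x$ is called *$\epsilon$-stationary* if $\partial_\epsilon f(x)$ contains a vector of norm at most $\epsilon$.

Later work has gone beyond [19] in three ways. First, Audet, Bouchet and Bourdin [2] showed that a covering step makes the refined points of a direct search local minimizers. This result is again qualitative.

Second, there are global bounds for Goldstein stationarity. Kornowski and Shamir [15] obtain $\epsilon$-stationarity in $O(n\epsilon^{-4})$ evaluations, and Palmieri, Rinaldi and Shashaani [17] bound the complexity of a direct search with extrapolation. Polynomial dependence on $1/\epsilon$ is unavoidable without further structure; see [4, 14, 20] and Section 4.

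Third, there are fast local methods that use derivatives. Davis and Jiang [8] prove nearly linear convergence near minimizers with quadratic growth and a smooth substructure, which covers generic semialgebraic functions. Superlinear rates are known for sharp semismooth problems [5], and for higher-order cutting-plane models under growth assumptions [11].

The bounds below are global, like those of the second kind, but grow more slowly than any power of $1/\epsilon$. They hold uniformly over a definable family, including its degenerate members. The method is not told the family or the o-minimal structure.

A tame function can hide a narrow well anywhere, so it cannot be learned from a few evaluations. However, a model only has to be right near its own minimizer. The method minimizes the median of a weighted set of models, and polls $O(n)$ points near that minimizer. With high probability, the poll either certifies stationarity or discards half of the weight.

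Discarding by majority is the halving algorithm of learning theory [16], and its combination with small certificates appears in Hegedüs [13]. Dong, Yang and Ma [9] used online learning of a model to find local optima of smooth functions at polynomial rates. The additions here are a poll that is valid for arbitrary locally Lipschitz functions, and the use of tame geometry to bound the number of polls.

Section 2 states the method, and Section 3 proves its convergence and complexity. Section 4 gives a lower bound, and Section 5 concludes.

## 2. The algorithm

An *o-minimal structure* [10] is a collection of subsets of the spaces $\mathbb R^m$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. The globally subanalytic sets are an example.

A family $\{f_u:u\in U\}$ with $U\subset\mathbb R^p$ is *definable* if the graph of $(u,x)\mapsto f_u(x)$ is definable. We call it *elementary with $p$ parameters* if this graph is given by a first-order formula in $+,\times,<,\exp$ and rational constants. There are countably many elementary families, and they are definable in an o-minimal structure [21]. Every semialgebraic function lies in one. The networks of a fixed architecture with $p$ weights and ReLU or sigmoid activations form one.

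### 2.1. The basic strategy of the algorithm

Each iteration first tries quasi-Newton steps. It then rescales the problem about the best point found and calls the model search.

**Algorithm 1:** NSQN with a model search.

**Step 1** Choose $x_1\in\mathbb R^n$ and $\epsilon_1$ such that $1/\epsilon_1$ is an integer not less than $2n$. Set $k=1$.

**Step 2** Evaluate $f$ at $x_k$ and at a point drawn uniformly from the unit ball about $x_k$. Run NSQN from $x_k$ for at most $n\log_2(1/\epsilon_k)$ further evaluations. Let $c_k$ be the lowest of these points. Set $R=8/\epsilon_k^2$ and $\Lambda=1/\epsilon_k$.

**Step 3** Apply Algorithm 2 with $\theta=\epsilon_k/(6\Lambda R)$ to

$$\phi(z)=\frac{\max\{f(c_k+Rz)-f(c_k),\,-1/\epsilon_k\}+\epsilon_kR\|z\|/2}{2\Lambda R}. \tag{2.1}$$

If it reports failure, replace $\Lambda$ by $\Lambda/\epsilon_k$ and repeat this step.

**Step 4** Let $y$ be the returned point. Set $x_{k+1}=c_k+Ry$ and $\epsilon_{k+1}=\epsilon_k^2$. Increment $k$ and go to Step 2.

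Here $\Lambda$ is a guess at the Lipschitz constant. The random point in Step 2 is a covering step in the spirit of [2]. The analysis uses no property of the NSQN steps other than their cost. Note that $1/\theta$ is always an integer and $\theta\le1/(12n)$.

If a single accuracy is wanted, $\epsilon_1$ is set to that accuracy and the method stops at $x_2$.

### 2.2. The models

Let $Q=[-1,1]^n$. Let $\mathcal L$ be the set of 1-Lipschitz functions on $Q$ that vanish at the origin, with the uniform norm. Put

$$\mathcal L_\theta=\{h\in\mathcal L: h(z)\ge2\theta\text{ whenever }\|z\|_\infty\ge1/2\}.$$

Both sets are compact.

For positive integers $r$ and $J$, let $\mathcal P(r,J)$ consist of those $h\in\mathcal L$ whose graph is the union of the images of $J$ maps $(0,1)^n\to\mathbb R^{n+1}$ of class $C^r$. Every component $\gamma$ of these maps must satisfy $|\partial^\alpha\gamma|\le4n\,\alpha!$ for $|\alpha|\le r$.

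Fix a list $\mathcal C_1,\mathcal C_2,\ldots$ of subsets of $\mathcal L$ with the following properties:

- $\mathcal C_1=\mathcal L$;
- each $\mathcal P(r,J)$ occurs with index at most $2(r+J)^2$;
- the intersection of $\mathcal L$ with each elementary family of functions on $Q$ occurs.

Let $N_j(\sigma)\ge1$ be the least number of sets of diameter at most $\sigma/2$ that cover $\mathcal C_j$, and put

$$E_j(\sigma)=\log_2\big(j(j+1)N_j(\sigma)\big).$$

For each pair $(\theta,\sigma)$, fix a finite $\sigma/2$-net in $\mathcal L_\theta$, and a smallest cover of each $\mathcal C_j$. For every set in the $j$th cover that meets $\mathcal L_\theta$, choose a net point within $\sigma/2$ of the intersection and add $2^{-E_j(\sigma)}$ to its weight. The net points of positive weight are the *models*. Their total weight is at most one, and

$$\text{each }\phi\in\mathcal C_j\cap\mathcal L_\theta\text{ is within }\sigma\text{ of a model of weight at least }2^{-E_j(\sigma)}. \tag{2.2}$$

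The *median* $g$ of a nonempty set $V$ of models is defined pointwise. The value $g(z)$ is the least $s$ such that the models with $h(z)\le s$ carry at least half the weight of $V$. Those with $h(z)\ge g(z)$ then also carry at least half. Medians are monotone and commute with the addition of constants, so $g\in\mathcal L_\theta$.

### 2.3. The model search

All cubes are closed and parallel to the axes. A function is *$\tau$-flat* on a set if it is uniformly within $\tau$ of an affine function there. Let $\nu_t$ be the least integer with $2t^2\theta^{\nu_t}\le\theta$.

**Algorithm 2:** The model search.

**Step 1** Set $M=\theta^{-6}$ and $t=0$.

**Step 2** Begin a *phase*. Set $\rho=\theta^2/M$ and $\sigma=\theta^3\rho$. Let $V$ be the set of all models for $(\theta,\sigma)$.

**Step 3** Begin a *round*. Increment $t$, and let $g$ be the median of $V$. Among cubes of side $\theta^2$ centred in $\frac34Q$, let $D$ minimize the mean of $g$. Divide $D$ into $M^n$ cells of side $\rho$. A cell is *rough* if $g$ is not $2\sigma$-flat on it.

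**Step 4** If the proportion of rough cells exceeds $\theta/4$, choose a rough cell uniformly at random. Evaluate $\phi$ on a set of at most $n+2$ points of that cell on which $g$ is not $2\sigma$-flat. Go to Step 6.

**Step 5** Otherwise, for each cell $C$ that is not rough, fix an affine function $\ell_C$ within $2\sigma$ of $g$ on $C$. Choose at most $n+1$ such cells whose slopes $\nabla\ell_C$ have a convex combination of norm at most $\theta/2$. Evaluate $\phi$ at $\nu_t$ independent uniform points in each. If $|\phi-g|\le\sigma$ at all these points, return the first of them.

**Step 6** Delete from $V$ every $h$ with $|\phi-h|>\sigma$ at a point just polled. The round is *informative* if $|\phi-g|>\sigma$ at such a point, and *idle* otherwise.

**Step 7** If $V$ is empty, report failure. Otherwise, if this phase has had more idle than informative rounds, double $M$ and go to Step 2. In the remaining case go to Step 3.

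All nonrandom choices depend only on $\theta$, $M$ and the finite set $V$, and are fixed in advance.

## 3. Convergence

We first analyse Algorithm 2 for an arbitrary locally Lipschitz $\phi$. This gives convergence of Algorithm 1 under the following assumption, which replaces the assumptions on the iterates and their cluster points in [19].

**Assumption 3.1.** The function $f$ is locally Lipschitz on $\mathbb R^n$, and $\Delta=f(x_1)-\inf f$ is finite.

**Proposition 3.2.** *The choices in Steps 4 and 5 of Algorithm 2 are possible. Any returned point $y$ satisfies $\phi(y)\le3\theta$.*

**Proof.** Let $C$ be rough. For $z\in C$, the affine functions $\ell$ with $|\ell(z)-g(z)|\le2\sigma$ form a closed convex set in a space of dimension $n+1$. These sets have empty intersection, and those belonging to the vertices of $C$ have compact intersection. Hence finitely many have empty intersection. By Helly's theorem, at most $n+2$ do. This justifies Step 4.

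The cubes in Step 3 have diameter at most $\theta$. The mean of $g$ is at most $\theta$ on the one centred at the origin. It is at least $2\theta$ on those centred on the boundary of $\frac34Q$. Thus the centre of $D$ is interior to $\frac34Q$. Differentiating the mean with respect to the centre gives $\int_D\nabla g=0$.

Let $a_C$ be the mean of $\nabla g$ over the cell $C$, so that $\sum_Ca_C=0$ and $\|a_C\|\le1$. In Step 5, the average of $a_C$ over the cells that are not rough therefore has norm at most

$$\frac{\theta/4}{1-\theta/4}\le\frac\theta3.$$

On such a cell, integrating $\nabla(g-\ell_C)$ between opposite facets gives

$$\|a_C-\nabla\ell_C\|\le4\sqrt n\,\sigma/\rho\le\theta/6.$$

The average slope thus has norm at most $\theta/2$, and Carathéodory's theorem justifies Step 5.

Finally, the mean of $g$ on $D$ is at most $\theta$, so $g\le2\theta$ on $D$. Hence $\phi(y)\le2\theta+\sigma\le3\theta$. □

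The next result shows that the poll certifies stationarity whether or not the models are accurate elsewhere.

**Proposition 3.3.** *The probability that Algorithm 2 returns a point which is not $\theta$-stationary for $\phi$ is at most $\theta$.*

**Proof.** Condition on the history before the poll of round $t$, and suppose that Step 5 is reached. Let $G=\operatorname{conv}\bigcup_{z\in D}\partial\phi(z)$. If $G$ contains a vector of norm at most $\theta$, then every point of $D$ is $\theta$-stationary.

Otherwise, as $G$ is compact and convex, there is a unit vector $v$ with $v^T\xi>\theta$ for all $\xi\in G$. One of the chosen cells $C$ has $v^T\nabla\ell_C\le\theta/2$. By Lebourg's mean value theorem [6], $\phi-\ell_C$ increases at rate at least $\theta/2$ in the direction $v$ within $C$.

A point of $C$ passes the test only if $|\phi-\ell_C|\le3\sigma$ there. On each line parallel to $v$, such points occupy length at most $12\sigma/\theta$. The projection of $C$ onto $v^\perp$ has volume $\|v\|_1\rho^{n-1}\le\sqrt n\rho^{n-1}$. A uniform point of $C$ therefore passes with probability at most

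$$\frac{12\sqrt n\,\sigma}{\theta\rho}=12\sqrt n\,\theta^2\le\theta.$$

An incorrect return in round $t$ has probability at most $\theta^{\nu_t}\le\theta/(2t^2)$. Summing over $t$ completes the proof. □

**Proposition 3.4.** *Every phase is finite. If $\phi|_Q\in\mathcal C_j\cap\mathcal L_\theta$, then failure is never reported, and a phase has at most $2E_j(\sigma)+1$ rounds.*

**Proof.** If $\phi(z)>g(z)+\sigma$ at a polled point, all models with $h(z)\le g(z)$ are deleted. The case $\phi(z)<g(z)-\sigma$ is symmetric. So each informative round removes at least half the weight of the finite set $V$.

Before the last round of a phase, idle rounds do not outnumber informative ones. Hence the phase is finite. The model given by (2.2) is never deleted, so there are at most $E_j(\sigma)$ informative rounds. □

**Proposition 3.5.** *Let $0<q\le1/2$. Suppose that in some phase, for every possible cube $D$, the proportion of cells on which $\phi$ is not $\sigma$-flat is at most $q\theta/4$. Conditional on the earlier history, this phase is followed by another with probability at most $2q$.*

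**Proof.** A round using Step 5 is never idle. Suppose Step 4 selects a cell on which $\phi$ is $\sigma$-flat. Then $|\phi-g|>\sigma$ at some polled point, since otherwise $g$ would be $2\sigma$-flat on the poll set. Each round is therefore idle with conditional probability at most $q$.

Let $Z$ be the number of idle rounds of the phase so far, minus the number of its other rounds. Put $w=(1-q)/q\ge1$. Since $qw+(1-q)/w=1$, the process $w^Z$, stopped at the end of the phase, is a nonnegative supermartingale starting at one. Thus $Z$ reaches one with probability at most $1/w\le2q$. □

**Theorem 3.6.** *Under Assumption 3.1, the following hold almost surely.*

(a) *Every iteration of Algorithm 1 ends, $f(x_{k+1})\le f(x_k)+\epsilon_k$, and $\{f(x_k)\}$ converges.*

(b) *The point $x_{k+1}$ is $\epsilon_k$-stationary for all large $k$.*

(c) *Every cluster point of $\{x_k\}$ is a local minimizer, and hence Clarke stationary.*

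**Proof.** (a) Fix a call to Algorithm 2. Let $S_\rho$ be the set of $z\in Q$ at which $\phi$ is not differentiable, or at which

$$|\phi(z')-\phi(z)-\nabla\phi(z)^T(z'-z)|>\theta^3\|z'-z\|/\sqrt n$$

for some $z'$ with $\|z'-z\|\le\sqrt n\rho$. By Rademacher's theorem, $S_\rho$ decreases to a null set as $\rho\downarrow0$. A cell on which $\phi$ is not $\sigma$-flat lies wholly in $S_\rho$.

The volume of $D$ is fixed, so Proposition 3.5 applies with $q=1/4$ in all sufficiently late phases. Hence the call ends almost surely.

Once $\Lambda$ is a Lipschitz constant for $f$ on $c_k+RQ$, the function (2.1) is 1-Lipschitz on $Q$. Its numerator is at least $1/\epsilon_k$ when $\|z\|_\infty\ge1/2$, so $\phi|_Q\in\mathcal L_\theta$. Proposition 3.4 with $j=1$ now excludes failure, and the iteration ends.

Proposition 3.2 gives

$$f(x_{k+1})\le f(c_k)+6\Lambda R\theta=f(c_k)+\epsilon_k\le f(x_k)+\epsilon_k. \tag{3.1}$$

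Since $\sum_k\epsilon_k\le1$ and $f$ is bounded below, $f(x_k)$ converges to a limit $f^*$.

(b) We have $f(c_k)\le f(x_1)+1$. If $1/\epsilon_k\ge\Delta+1$, the maximum in (2.1) therefore always equals its first argument. The sum rule [6] shows that if $y$ is $\theta$-stationary for $\phi$, then $\partial_{R\theta}f(c_k+Ry)$ contains a vector of norm at most

$$2\Lambda\theta+\epsilon_k/2\le\epsilon_k.$$

Also $R\theta\le\epsilon_k$, so $c_k+Ry$ is $\epsilon_k$-stationary for $f$.

The possible values of $\theta$ in iteration $k$ sum to at most $\epsilon_k^4/24$. Proposition 3.3 and the Borel–Cantelli lemma give (b).

(c) This is the covering argument of [2], in random form. Consider balls $B$ with rational centre and radius. By the conditional Borel–Cantelli lemma, almost surely every such $B$ that lies in the unit ball about $x_k$ infinitely often receives infinitely many of the random points of Step 2. For such a ball, (3.1) gives $f^*\le\sup_Bf$.

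Let $x^*$ be a cluster point and let $\|x-x^*\|<1$. The preceding statement applies to all sufficiently small rational balls containing $x$. By continuity, $f(x^*)=f^*\le f(x)$. □

To obtain rates we must bound both the number of phases and $E_j(\sigma)$. Three published facts about o-minimal structures are used.

**(F1)** In a definable family of sets, the number of connected components is uniformly bounded [10, Chapter 3].

**(F2)** For a definable family of $n$-dimensional subsets of $(0,1)^{n+1}$ and an integer $r\ge1$, there is a $J$ with the following property. Each member is the union of the images of $J$ maps of class $C^r$ on $(0,1)^n$, whose components satisfy $|\partial^\alpha\gamma|\le\alpha!$ for $|\alpha|\le r$ [18, Section 5]. For a globally subanalytic family one can take $J\le cr^d$, where $c$ and $d$ depend only on the family [7].

**(F3)** For a definable set $S\subset\mathbb R^p\times\mathbb R^m$ there is a constant $c$ with the following property. For every finite nonempty $X\subset\mathbb R^m$, at most $c|X|^p$ different sets $\{x\in X:(u,x)\in S\}$ arise as $u$ ranges over $\mathbb R^p$ [1].

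The cell count in the next proof is a standard argument of Vitushkin type; compare [22].

**Proposition 3.7.** *Let $\mathcal G\subset\mathcal L$ be a definable family. There is a $\bar\theta>0$ such that, if $\theta\le\bar\theta$ and $\phi|_Q\in\mathcal G$, then Algorithm 2 begins a second phase with probability at most $2\theta$.*

**Proof.** The sets

$$A_{i,s}=\{z\in\operatorname{int}Q:\phi\text{ is differentiable at }z\text{ and }\partial_i\phi(z)>s\}$$

form a definable family. By (F1), there is a $\beta$ depending only on $\mathcal G$ such that $P\cap A_{i,s}$ and $P\setminus A_{i,s}$ each have at most $\beta$ components, for every affine subspace $P$.

Fix $D$ and one such set $A$. Call a closed face of a cell, including the cell itself, *split* if it meets both $A$ and its complement. Every split cell has a minimal split face $F$, of positive dimension.

A grid line contains at most $4\beta$ split edges. If $\dim F\ge2$, then the facets of $F$ are unsplit and are linked by their intersections. So the relative boundary of $F$ lies wholly in $A$ or wholly in its complement. The relative interior of $F$ then contains a whole component of $P\setminus A$ or $P\cap A$, where $P$ is the affine hull of $F$. Thus $P$ contains at most $2\beta$ such faces of its own dimension.

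There are at most $2^n(M+1)^{n-1}$ grid subspaces of positive dimension, and each face belongs to at most $2^n$ cells. Hence $A$ splits at most $2\cdot8^n\beta M^{n-1}$ cells.

Let $s$ range over the multiples of $\theta^3/n$ in $[-1,1]$. This gives at most $3n^2\theta^{-3}$ sets $A_{i,s}$. On a cell split by none of them, each partial derivative lies almost everywhere in an interval of length $\theta^3/n$. So $\phi$ is $\sigma$-flat on that cell.

In the first phase $M=\theta^{-6}$, and the proportion of the remaining cells is at most $6n^28^n\beta\theta^3$. This is at most $\theta^2/4$ if $\theta\le\bar\theta=1/(24n^28^n\beta)$. Apply Proposition 3.5 with $q=\theta$. □

**Proposition 3.8.** *Let $0<\sigma\le1/2$.*

(a) *If $\mathcal C_j=\mathcal P(r,J)$, then $\log_2N_j(\sigma)\le c_nJr^n\sigma^{-n/r}\log_2(r/\sigma)$, where $c_n$ depends only on $n$.*

(b) *If $\mathcal C_j$ is contained in a definable family with $p$ parameters, then $\log_2N_j(\sigma)\le(n+1)p\log_2(1/\sigma)+c$, where $c$ depends only on the family.*

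**Proof.** (a) Put $\zeta=\sigma/(12n)$ and $m=\lceil n(4n/\zeta)^{1/r}\rceil$. Divide the unit cube into $m^n$ equal cubes. On each, a component of a parametrizing map differs from its Taylor polynomial of degree $r-1$ at the centre by at most $4n(n/m)^r\le\zeta$.

This polynomial has at most $r^n$ coefficients, all in $[-4n,4n]$. Round each down to a multiple of $\zeta/r^n$. The base 2 logarithm of the number of possible rounded lists is at most

$$J(n+1)m^nr^n\log_2(8nr^n/\zeta+2),$$

which has the stated order.

If two functions have the same list, their parametrizations differ by at most $3\zeta$ in each component. Both functions are 1-Lipschitz, so they differ by at most $3\zeta(1+\sqrt n)\le\sigma/2$.

(b) Take a $\sigma/8$-net $\Gamma$ of $Q$ with $O(\sigma^{-n})$ points. For $h\in\mathcal C_j$, record whether $h(z)>s$, for each $z\in\Gamma$ and each multiple $s$ of $\sigma/4$ in $[-n,n]$. Two functions with the same record differ by at most $\sigma/4$ on $\Gamma$, and so by at most $\sigma/2$ on $Q$. By (F3), there are $O(\sigma^{-(n+1)p})$ records. □

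We can now prove the main result.

**Theorem 3.9.** *Let $\mathcal F$ be a family of functions on $\mathbb R^n$, definable in an o-minimal structure. Let $T$ be one of the following:*

(a) *$T(\epsilon)=\epsilon^{-\eta}$, for any fixed $\eta>0$;*

(b) *$T(\epsilon)=(\log_2(1/\epsilon))^a$, for a suitable $a=a(\mathcal F)$, if $\mathcal F$ is globally subanalytic;*

(c) *$T(\epsilon)=180(n+1)^2(n+p+1)\log_2(1/\epsilon)$, if $\mathcal F$ is elementary with $p$ parameters.*

*There is an $\bar\epsilon>0$, depending only on $\mathcal F$ and $T$, with the following property. Suppose that $f\in\mathcal F$ is $L$-Lipschitz and bounded below, and that*

$$\epsilon_k\le\min\{\bar\epsilon,\ 1/L,\ 1/(\Delta+1)\}.$$

*Then, conditional on the earlier iterations, with probability at least $1-\epsilon_k$ iteration $k$ uses at most $T(\epsilon_k)$ evaluations and produces an $\epsilon_k$-stationary point.*

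The case $k=1$ is a worst-case bound for the whole computation from an arbitrary starting point.

**Proof.** Write $\epsilon=\epsilon_k$. In the first call to Algorithm 2 we have $\Lambda=1/\epsilon\ge L$, so $\phi|_Q\in\mathcal L_\theta$ and no second call is made. Moreover $\theta=\epsilon^4/48$. In the first phase $\sigma=\theta^{11}$, so

$$\log_2(1/\sigma)=44\log_2(1/\epsilon)+O(1). \tag{3.2}$$

As $f\in\mathcal F$, $c_k\in\mathbb R^n$ and $\epsilon\in(0,1/2]$ vary, the restrictions to $Q$ of the functions (2.1) with $\Lambda=1/\epsilon$ form a definable family. It is globally subanalytic in case (b). In case (c) it is elementary with $n+p+1$ parameters.

Let $\mathcal G$ be its intersection with $\mathcal L$. This is a definable family depending only on $\mathcal F$. We choose $j$ with $\mathcal G\subset\mathcal C_j$ and estimate $E=E_j(\sigma)$, using Proposition 3.8 and (3.2).

The graphs of members of $\mathcal G$ lie in $(-2n,2n)^{n+1}$. After rescaling, (F2) gives $\mathcal G\subset\mathcal P(r,J)$ for every $r$ and a suitable $J$.

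In case (a), fix $r$ with $44n/r<\min\{\eta,1\}$. Then

$$E=O\big(\epsilon^{-44n/r}\log(1/\epsilon)\big).$$

In case (b), take $r=\lceil\log_2(1/\sigma)\rceil$ and $J\le cr^d$. Since $\sigma^{-n/r}\le2^n$ and $j\le2(r+J)^2$,

$$E=O\big((\log(1/\epsilon))^{d+n+1}\big).$$

We take $a=d+n+2$.

In case (c), $\mathcal G$ is itself on the list, and

$$E\le44(n+1)(n+p+1)\log_2(1/\epsilon)+O(1).$$

In each case, for small $\bar\epsilon$, we have $\theta\le\bar\theta$ and $2(2E+1)^2\le1/\theta$. By Proposition 3.4, the first phase has at most $2E+1$ rounds, and $\nu_t=2$ in all of them. If there is no second phase, the iteration therefore uses at most

$$2(n+1)(2E+1)+n\log_2(1/\epsilon)+2$$

evaluations. This is at most $T(\epsilon)$ once $\bar\epsilon$ is small enough.

By Propositions 3.3 and 3.7, a second phase or an incorrect return has probability at most $3\theta\le\epsilon$. A correct return makes $x_{k+1}$ $\epsilon$-stationary, as shown in the proof of Theorem 3.6(b). □

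**Corollary 3.10.** *Let $f$ be Lipschitz, bounded below and definable in an o-minimal structure. Almost surely, for every $s>0$ and all large $N$, the latest iterate available after $N$ evaluations is $N^{-s}$-stationary. If $f$ lies in an elementary family with $p$ parameters, then almost surely that iterate is $2^{-N/(5A)}$-stationary for all large $N$, where $A=180(n+1)^2(n+p+1)$.*

**Proof.** By the Borel–Cantelli lemma, the conclusion of Theorem 3.9 holds for all large $k$, almost surely. If the latest iterate is $x_{k+1}$, then

$$N\le N_0+\sum_{i\le k+1}T(\epsilon_i)$$

for a finite random $N_0$. Recall that $\epsilon_{i+1}=\epsilon_i^2$. For large $k$, the right side is at most $\epsilon_k^{-3\eta}$ in case (a), and at most $5A\log_2(1/\epsilon_k)$ in case (c). Taking $\eta=1/(3s)$ for $s=1,2,\ldots$ gives the first claim, and case (c) gives the second. □

Global Lipschitz continuity can be exchanged for a bounded level set. Suppose that $f$ is locally Lipschitz, and definable on a ball containing $\{f\le f(x_1)+2\}$. Then the method can be applied to $\min\{f,f(x_1)+2\}$, which is definable and $L$-Lipschitz for some $L$. By (3.1), the iterates have values at most $f(x_1)+1$. At such points, $\epsilon$-stationarity is the same for both functions when $\epsilon<1/L$.

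## 4. A lower bound

This section shows that the dependence on $p$ and $\epsilon$ in Theorem 3.9(c) is optimal, even for a method designed for a known family. Hiding a descent path is an established technique [4, 20]. The path used here has few turns, each of which is expensive to locate.

**Theorem 4.1.** *Let $n\ge2$ and $m\ge1$. There is an elementary family with $m+1$ parameters, consisting of piecewise linear 2-Lipschitz functions with $f(0)-\inf f\le1$, for which the following holds. Let $K=\lfloor1/(4000m\epsilon)\rfloor\ge1$. For every randomized method using at most $N$ evaluations, there is a member on which its output is $\epsilon$-stationary with probability at most*

$$\frac{2(N+1)}K+\frac{6^{N+1}}{K^m}. \tag{4.1}$$

**Proof.** We use two variables $(x,y)$; the functions do not depend on any others. The parameters are $0<\lambda\le1/(40m)$ and $s_i\in[i-1,i]$ for $1\le i\le m$. Put $s_0=0$.

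The *block* of $x$ is the least $i\in\{1,\ldots,m\}$ with $x\le2i$, or $m$ if $x>2m$. For this $i$ put

$$\xi=\max\{x-2i+2,0\},\qquad\psi(x)=\min\{s_i,s_{i-1}+\xi\}.$$

Then $\psi$ is continuous, with slopes $0$ and $1$, and $0\le\psi\le m$. Let $\chi$ be continuous, with $\chi(0)=-3\lambda$ and slopes $-1,-\lambda,1$ on $(-\infty,0)$, $(0,2m)$, $(2m,\infty)$ respectively. With $w=y-\psi(x)$, define

$$f_0=\lambda(|x|+|y|),\qquad f_1=\max\{|w|-\lambda,0\}+\chi(x),\qquad f=\min\{f_0,f_1\}.$$

The function $f$ is 2-Lipschitz, and $f(0)-\inf f=2m\lambda\le1$. Fix $\lambda=100\epsilon$.

*Location of the stationary points.* A point is not $\epsilon$-stationary if some $v$ with $\|v\|\le3$ satisfies $v^T\nabla f\ge\lambda$ almost everywhere in the open ball of radius $2\epsilon$ about it. On that ball $w$ changes by less than $4\epsilon$ from its central value. The following choices work.

| Position of the centre | $v$ |
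|---|---|
| $x\le-2\epsilon$ | $(-1,0)$ |
| $w>2\lambda$ | $(0,1)$ |
| $w<-2\lambda$ and $-2\epsilon<x<2\epsilon$ | $(0,-1)$ |
| $w<-2\lambda$ and $x\ge2\epsilon$ | $(2,-1)$ |
| $0\le\kappa w\le2\lambda$ with $\kappa=\pm1$, and $-2\epsilon<x\le2m-2\epsilon$ | $(-1,\kappa)$ |

In the first four rows, the inequality holds for both $f_0$ and $f_1$. Here we use that $y>0$ throughout the ball in the second row, and $y<0$ in the third.

In the last row, $f_1\le-2\lambda+8\epsilon<f_0$ on the ball. Also $v^T\nabla f_1$ equals $-\chi'$ or $-\chi'+1+\kappa\psi'$, each of which is at least $\lambda$. Thus every $\epsilon$-stationary point satisfies

$$x>2m-2\epsilon,\qquad|y-s_m|\le3\lambda. \tag{4.2}$$

*Information in one evaluation.* Draw the $s_i$ independently and uniformly from $\{i-1+l/K:1\le l\le K\}$. Let $d=|w|+\operatorname{dist}(x,[0,2m])$. Then

$$f_1\ge d-(2m+4)\lambda,\qquad f_0\le\lambda(3m+d).$$

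So $f\ne f_0$ implies $|w|\le10m\lambda\le1/(4K)$.

Write $[\,\cdot\,]$ for rounding to the nearest multiple of $1/K$. Say that a point in block $i$ *guesses* that $s_i=[y]$ and that $s_{i-1}=[y-\xi]$. If $f\ne f_0$ at this point, then one guess is correct, and $\psi(x)$ is $[y]$ or $[y-\xi]+\xi$. Hence only three values of $f$ are possible at a given point. By (4.2), an $\epsilon$-stationary point guesses $s_m$ correctly.

*Counting.* By averaging, it suffices to treat a deterministic method. Regard its output as query number $N+1$. Run it against a simulated oracle with a counter $j$, initially one. If a query guesses $s_j$ correctly, the oracle increases $j$ by one. It then returns $f$ if the block of the query is at most $j$, and $f_0$ otherwise.

Call a query *lucky* if it correctly guesses some $s_i$ with $i>j$, where $j$ is the counter before that query. A simulated history ending with counter $j$ constrains only $s_1,\ldots,s_j$. Each query is therefore lucky with probability at most $2/K$.

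If no query is lucky, the simulated and true answers agree, and a stationary output leaves the counter at $m+1$. Each simulated query has at most six outcomes: one of three values, with or without an increase of the counter. A history ending with counter $m+1$ determines all the $s_i$. The total probability of such histories is at most $6^{N+1}/K^m$, which proves (4.1). □

Fix $p=m+1$. Since $\log_26<3$, the bound (4.1) tends to zero as $\epsilon\to0$ whenever

$$N\le\tfrac13(p-1)\log_2(1/\epsilon).$$

Together with Theorem 3.9(c), this shows that in each fixed dimension $n\ge2$, the worst elementary families with $p\ge2$ parameters need $\Theta(p\log(1/\epsilon))$ evaluations as $\epsilon\to0$.

Taking instead $m=\lfloor\epsilon^{-1/2}\rfloor$ gives a lower bound of order $\epsilon^{-1/2}$ over all 2-Lipschitz functions with initial gap at most one. So the restriction to a fixed definable family in Theorem 3.9 cannot simply be dropped.

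## 5. Conclusion

Adding a model search to NSQN preserves almost sure Clarke stationarity of cluster points, and supplies global rates for Lipschitz definable functions that are bounded below. One method attains subpolynomial evaluation complexity on every definable family, polylogarithmic complexity on globally subanalytic families, and logarithmic complexity on elementary families. The last bound is optimal in $p$ and $\epsilon$ for fixed $n\ge2$.

These are bounds on function evaluations only. The model sets are very large and their weights are not given by an efficient construction, so no practical implementation is claimed. No rate is claimed for the unmodified NSQN method or for general Lipschitz functions. The best dependence on $n$, and the sharpness of parts (a) and (b) of Theorem 3.9, remain open.
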